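\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\nullop}{null}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tW}{\tilde{W}}

\title{\LARGE \bf A Short Convergence Proof for Two-timescale EXTRA\\ with Smooth Non-convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Peng, Farokhi and Pu that Two-timescale EXTRA reaches consensus and stationarity at a sub-linear rate on smooth non-convex problems. Our Lyapunov function is the objective at the network average plus two squares, so it is non-negative by construction. Its decrease follows from the descent lemma, one completed square and the Cauchy--Schwarz inequality. The mixing matrices need not commute, and two of the four step-size conditions in the original theorem are not needed. The proof also yields a simpler rule for selecting the parameters.
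\end{abstract}

\section{INTRODUCTION}

Suppose that $n\ge2$ agents, placed at the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, wish to solve
\begin{align}\label{P1}
\min_{\bx\in\mathbb R^p}\Big\{F(\bx)=\sum_{i=1}^n f_i(\bx)\Big\}.
\end{align}
The smooth, possibly non-convex function $f_i$ is known only to agent $i$, and messages travel only along edges. EXTRA~\cite{shi} solves the convex case with a constant step-size and two mixing matrices $W$ and $\tW$. Peng, Farokhi and Pu~\cite{peng} added a second step-size and proved that the resulting method, Two-timescale EXTRA (TT-EXTRA), finds an $\epsilon$-stationary point of a non-convex problem in $\mathcal O(1/\epsilon)$ iterations. Their theorem allows $W$ and $\tW$ not to commute.

Non-convex analyses of such methods follow two main routes. The first uses an augmented Lagrangian and goes back to Hong~\cite{hong}. One estimates the change of the Lagrangian, bounds the dual step by a second difference of the primal iterates, and finds another quantity whose decrease pays for that second difference. One then balances the weights and proves that the resulting potential is bounded below. These are the five lemmas of~\cite{peng}, which contains the only proof of the theorem that we know.

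The second route treats the network average as an inexact gradient method and controls the disagreement separately. It is standard for gradient tracking~\cite{nedic,qu} and has been applied to non-convex primal-dual methods~\cite{yi,alghunaim}. Its difficulty lies in the disagreement, whose dynamics are given by a non-symmetric block matrix. Alghunaim and Yuan~\cite{alghunaim} handle this matrix by a similarity transformation, assuming that all weights are polynomials in $W$. Qin and Pu~\cite{qin} compute its eigenvalues for EXTRA with $\tW=\theta I_n+(1-\theta)W$. For the same weights, Li and Hu~\cite{li} observe that it is not a Euclidean contraction, and pass to an equivalent norm with unspecified constants. The primal-dual framework of Ou and Lu~\cite{ou} also assumes commuting weights. Thus these results do not contain the theorem of~\cite{peng}.

We take the second route, in coordinates where the disagreement is controlled by a plain sum of two squares. No Lagrangian, second difference or block matrix appears, and no lower bound has to be proved. Two short lemmas remain. The first is the usual descent estimate for the average. The second contains the new step and has two close antecedents. Our auxiliary variable is a modification of the variable $\bx^{r+1}-(W\otimes I_p)\bx^r$ of~\cite{qin}. Our energy comes from completing the square in a projected form of the quantity in~\cite[Lemma~3.3]{hong}, which is also used in~\cite{peng}.

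\subsection{Notations}
From now on $\bx=(\bx_1^T,\dots,\bx_n^T)^T\in\mathbb R^{np}$ stacks the local estimates, and $f(\bx)=\sum_i f_i(\bx_i)$. Superscripts count iterations. Norms are Euclidean or spectral, and $\|\bx\|_M^2=\bx^TM\bx$. The two largest eigenvalues of a symmetric matrix $M$ are $\lambda_{\max}(M)$ and $\lambda_2(M)$. With $\bm 1\in\mathbb R^n$ the vector of ones,
\[
J=\tfrac1n\bm1\bm1^T\otimes I_p\qquad\text{and}\qquad \Pi=I_{np}-J
\]
are the orthogonal projections onto the consensus subspace and its orthogonal complement.

\section{TT-EXTRA and Its Convergence Theorem}

We first recall the setting of~\cite{peng}.

\begin{defi}\label{def}
The set $\mathcal X^*$ of first-order consensual stationary points consists of all $\bx\in\mathbb R^{np}$ with $((I_n-W)\otimes I_p)\bx=0$ and $\sum_i\nabla f_i(\bx_i)=0$.
\end{defi}

\subsection{Algorithm}
Fix $\rho,\beta>0$ and any $\bx^0$, and put $\by^0=\rho((\tW-W)\otimes I_p)\bx^0$. In stacked form, TT-EXTRA is
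\begin{subequations}\label{alg}
\begin{align}
\bx^{r+1}&=\bx^r-\tfrac1\beta\big(\nabla f(\bx^r)+\by^r+\rho((I_n-\tW)\otimes I_p)\bx^r\big),\\
\by^{r+1}&=\by^r+\rho((\tW-W)\otimes I_p)\bx^{r+1}.
\end{align}
\end{subequations}
Given $A$ with $A^TA=(\tW-W)\otimes I_p$, the multiplier $\lambda^r=\rho A\sum_{k=0}^r\bx^k$ satisfies $A^T\lambda^r=\by^r$.

\subsection{Assumptions}

\begin{assumption}\label{A1}
The function $f$ is differentiable, and $\nabla f$ is Lipschitz with constant $l>0$.
\end{assumption}

\begin{assumption}\label{A2}
$f(\bx)\ge0$ for every $\bx$.
\end{assumption}

\begin{assumption}\label{A3}
The matrices $W,\tW\in\mathbb R^{n\times n}$ are symmetric, their off-diagonal entries vanish outside $\mathcal E$, and:
\begin{itemize}
\item (Null spaces) $\nullop(\tW-W)=\spanop\{\bm1\}$ and $\tW\bm1=\bm1$;
\item (Spectral bounds) $\dfrac{I_n+W}{2}\succeq\tW\succeq\dfrac{I_n+(1+1/\rho)W}{2+1/\rho}$.
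\end{itemize}
\end{assumption}

\subsection{Convergence of TT-EXTRA}

\begin{thm}\label{Thm}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that
\begin{subequations}
\begin{align}
\rho&>\frac{8l+\sqrt{64l^2+16l(1-\lambda_2(W))}}{2(1-\lambda_2(W))},\label{conr}\\
\beta&>(\rho+1)\lambda_{\max}(\tW-W)+1.\label{conb}
\end{align}
\end{subequations}
Then the iterates~\eqref{alg} have the following properties.
\begin{itemize}
\item (Convergence) They converge to $\mathcal X^*$ in the sense that
\[
((I_n-W)\otimes I_p)\bx^r\to0,\qquad \sum_{i=1}^n\nabla f_i(\bx_i^r)\to0,
\]
and every accumulation point lies in $\mathcal X^*$. Moreover, $\dist(\bx^r,\mathcal X^*)\to0$ if the iterates are bounded, and they are bounded if $F$ is coercive.
\item (Sub-linear rate) The residuals
\[
G_r=\|\nabla f(\bx^r)+A^T\lambda^r+((I_n-\tW)\otimes I_p)\bx^r\|^2+\|A\bx^r\|^2
\]
are summable, and $T_\epsilon=\min\{r:G_r\le\epsilon\}=\mathcal O(\epsilon^{-1})$.
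\end{itemize}
\end{thm}

This contains Theorem~2.1 of~\cite{peng}. That theorem assumes \eqref{conr} and \eqref{conb} together with two conditions that we do not use: $\rho>1+\lambda_{\max}(\tW-W)$, and a second lower bound on $\beta$ involving an auxiliary parameter $a$.

\begin{remark}
The vanishing of the two residuals in Definition~\ref{def} is exactly what is proved in~\cite{peng} under the name of convergence to $\mathcal X^*$. Convergence in distance can fail without a further hypothesis. Take $p=1$. If $f_i(t)=\log(1+e^t)$, then $\mathcal X^*$ is empty. If $f_i(t)=e^{-t^2}$ and $\bx^0=\bm1$, then $\mathcal X^*=\{0\}$, whereas $\bx^r=t_r\bm1$ with $t_{r+1}=t_r+\frac2\beta t_re^{-t_r^2}\ge t_r\ge1$.
\end{remark}

\section{Proof of Theorem~\ref{Thm}}\label{sec:proof}

We begin by scaling out the step-sizes. Let
\[
h=\frac f\beta,\qquad P=\frac\rho\beta(\tW-W)\otimes I_p,\qquad Q=\frac\rho\beta(I_n-\tW)\otimes I_p,\qquad
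\sigma=\frac{\rho^2(1-\lambda_2(W))}{\beta(1+2\rho)}.
\]
Apart from $h\ge0$, the proof uses the hypotheses only through
\begin{align}\label{C}
0<\sigma\le1,\qquad \sigma\Pi\preceq P\preceq Q\preceq\Pi,\qquad \nabla h\text{ is }\tfrac\sigma4\text{-Lipschitz}.
\end{align}
To check~\eqref{C}, rearrange the spectral bounds as $P\preceq Q\preceq(1+1/\rho)P$. These force $P\succeq0$, so $P$ and $Q$ are positive semidefinite and both have the consensus subspace as null space. Since $P+Q=\frac\rho\beta(I_n-W)\otimes I_p$, we get $\lambda_2(W)<1$ and
\[
(2+1/\rho)P\succeq P+Q\succeq\tfrac\rho\beta(1-\lambda_2(W))\Pi,
\]
that is, $P\succeq\sigma\Pi$ with $\sigma>0$. By~\eqref{conb}, $\|Q\|\le(1+1/\rho)\|P\|<1$. Hence $Q\preceq\Pi$ and $\sigma\le1$. Finally, \eqref{conr} says that $\rho$ exceeds the positive root of $(1-\lambda_2(W))t^2-4l(1+2t)$, which gives $l/\beta<\sigma/4$.

Next we change variables. Let
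\[
\bd^r=\bx^{r+1}-\bx^r,\qquad \bv^r=\Pi\bd^r+P\bx^r.
\]
By~\eqref{alg}, $\bd^r=-\nabla h(\bx^r)-Q\bx^r-P\sum_{k=0}^r\bx^k$. Apply $J$ to this formula, and apply $\Pi$ to the difference of two consecutive instances of it. As $JP=JQ=0$, we obtain
\begin{subequations}
\begin{align}
J\bd^r&=-J\nabla h(\bx^r),\label{avg}\\
\bv^{r+1}&=(\Pi-Q)\bd^r-\Pi\big(\nabla h(\bx^{r+1})-\nabla h(\bx^r)\big).\label{dis}
\end{align}
\end{subequations}

\subsection{Key lemmas}
Our Lyapunov function is
\begin{align}\label{lya}
V_r=h(J\bx^r)+E_r\ge0,\qquad\text{where}\qquad E_r=\|\bx^r\|_P^2+\big(1+\tfrac\sigma2\big)\|\bv^r\|^2 .
\end{align}
There is one lemma for each of its two parts. Both are proved in full in Appendix~\ref{app}.

\begin{lemma}\label{Le1}
If~\eqref{C} holds, then for all $r\ge0$,
\[
h(J\bx^{r+1})-h(J\bx^r)\le-\tfrac34\|J\bd^r\|^2+\tfrac18\|P\bx^r\|^2 .
\]
\end{lemma}

\begin{lemma}\label{Le2}
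If~\eqref{C} holds, then for all $r\ge0$,
\[
E_{r+1}-E_r\le-\|P\bx^r\|^2-\tfrac\sigma2\|\bv^r\|^2+\tfrac\sigma8\|\bd^r\|^2 .
\]
\end{lemma}

\subsection{Completing the proof}
Since $\Pi\bd^r=\bv^r-P\bx^r$ and $\sigma\le1$,
\[
\tfrac\sigma4\|\bd^r\|^2=\tfrac\sigma4\|J\bd^r\|^2+\tfrac\sigma4\|\bv^r-P\bx^r\|^2
\le\tfrac14\|J\bd^r\|^2+\tfrac\sigma2\|\bv^r\|^2+\tfrac12\|P\bx^r\|^2 .
\]
Adding this inequality to those of the two lemmas gives
\begin{align}\label{descent}
V_{r+1}-V_r\le-\tfrac\sigma8\|\bd^r\|^2-\tfrac38\|P\bx^r\|^2 .
\end{align}
Sum over $r$, and use $V_r\ge0$ and $\|P\bx\|\ge\sigma\|\Pi\bx\|$, to get
\begin{align}\label{sums}
\sum_{r\ge0}\|\bd^r\|^2\le\frac{8V_0}{\sigma},\qquad \sum_{r\ge0}\|\Pi\bx^r\|^2\le\frac{8V_0}{3\sigma^2}.
\end{align}

\emph{Convergence.} By~\eqref{sums} and~\eqref{avg}, $\Pi\bx^r\to0$ and $J\nabla f(\bx^r)=-\beta J\bd^r\to0$. Since $W\bm1=\bm1$, these give the two stated limits. By continuity every accumulation point lies in $\mathcal X^*$, and for a bounded sequence this implies $\dist(\bx^r,\mathcal X^*)\to0$. Also $F(\frac1n\sum_i\bx_i^r)=\beta h(J\bx^r)\le\beta V_0$. So if $F$ is coercive, then $J\bx^r$ is bounded, and hence so is $\bx^r$.

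\emph{Rate.} We have $\nabla f(\bx^r)+A^T\lambda^r=-\beta(\bd^r+Q\bx^r)$ and $0\preceq P\preceq Q\preceq\Pi$. Therefore
\[
G_r=\beta^2\big\|\bd^r+(1-\tfrac1\rho)Q\bx^r\big\|^2+\tfrac\beta\rho\|\bx^r\|_P^2
\le2\beta^2\|\bd^r\|^2+\Big(2\beta^2(1-\tfrac1\rho)^2+\tfrac\beta\rho\Big)\|\Pi\bx^r\|^2 ,
\]
and $\sum_rG_r<\infty$ by~\eqref{sums}. Since $G_r>\epsilon$ for $0\le r<T_\epsilon$, we conclude that $T_\epsilon\le\epsilon^{-1}\sum_rG_r$. \qed

\begin{remark}
The residual $G_r$ is the one in the statement of~\cite[Theorem~2.1]{peng}. The proof given there has a factor $\rho$ in front of $I_n-\tW$. That variant equals $\beta^2\|\bd^r\|^2+\frac\beta\rho\|\bx^r\|_P^2$, so it too is summable by~\eqref{sums}.
\end{remark}

\section{Parameter Selection}

In~\cite{peng} the matrix $\tW$ is selected after $\rho$, because its lower bound in Assumption~\ref{A3} depends on $\rho$. Condition~\eqref{C} lets us fix both matrices first, then $\rho$, and then $\beta$.

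\begin{prop}\label{prop}
Let Assumptions~\ref{A1}--\ref{A3} hold, with the spectral bounds relaxed to $(I_n+W)/2\succeq\tW\succeq W$. Let $\mu$ be the smallest positive eigenvalue of $\tW-W$. The conclusions of Theorem~\ref{Thm} hold whenever
\[
\rho\ge4l/\mu\qquad\text{and}\qquad\beta\ge\rho\|I_n-\tW\|.
\]
\end{prop}

\begin{proof}
Redefine $\sigma=\rho\mu/\beta$. The assumptions give $\sigma\Pi\preceq P\preceq Q$ and $QJ=0$. The bound on $\beta$ gives $Q\preceq\Pi$, hence $\sigma\le1$, and the bound on $\rho$ gives $l/\beta\le\sigma/4$. So~\eqref{C} holds, and the rest of Section~\ref{sec:proof} applies unchanged.
\end{proof}

\begin{remark}
For $\rho=\beta=1/\alpha$, the iteration~\eqref{alg} is EXTRA with step-size $\alpha$. The mixing matrices allowed in~\cite{shi} are those of Proposition~\ref{prop} with $\tW\succ0$, and they satisfy $\|I_n-\tW\|\le1$. Thus the conclusions hold for EXTRA itself, with any such pair and any $0<\alpha\le\mu/(4l)$.
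\end{remark}

\section{CONCLUSIONS}
The convergence theorem for TT-EXTRA follows from two one-step estimates for the non-negative function~\eqref{lya}. The mixing matrices enter only through the ordering $\sigma\Pi\preceq P\preceq Q\preceq\Pi$, which explains why they need not commute. We chose the constants to match~\eqref{conr} and have not optimized them.

\appendix
\section{Supplementary Material}\label{app}
In both proofs we write $\bx,\bd,\bv$ for $\bx^r,\bd^r,\bv^r$.

\subsection{Proof of Lemma~\ref{Le1}}
The descent lemma states that $h(\bz')\le h(\bz)+\langle\nabla h(\bz),\bz'-\bz\rangle+\frac L2\|\bz'-\bz\|^2$ when $\nabla h$ is $L$-Lipschitz. Using it with $L=\frac14$, and then~\eqref{avg}, we get
\begin{align*}
h(J\bx+J\bd)-h(J\bx)&\le\langle\nabla h(J\bx),J\bd\rangle+\tfrac18\|J\bd\|^2\\
&=\langle\nabla h(J\bx)-\nabla h(\bx),J\bd\rangle-\tfrac78\|J\bd\|^2 .
\end{align*}
By~\eqref{C}, $\|\nabla h(J\bx)-\nabla h(\bx)\|\le\frac\sigma4\|\Pi\bx\|\le\frac14\|P\bx\|$. So the last inner product is at most $\frac18\|P\bx\|^2+\frac18\|J\bd\|^2$. \qed

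\subsection{Proof of Lemma~\ref{Le2}}
Expanding and completing the square with $\bv=\Pi\bd+P\bx$ gives
\begin{align}\label{square}
\|\bx+\bd\|_P^2+\|\bd\|_{\Pi-P}^2=\|\bx\|_P^2+2\langle P\bx,\Pi\bd\rangle+\|\Pi\bd\|^2=\|\bx\|_P^2+\|\bv\|^2-\|P\bx\|^2 .
\end{align}
By~\eqref{C}, the eigenvalues of the symmetric matrix $\Pi-Q$ lie in $[0,1-\sigma]$, so
\[
(\Pi-Q)^2\preceq(1-\sigma)(\Pi-Q)\preceq(1-\sigma)(\Pi-P).
\]
Hence~\eqref{dis} and the Cauchy--Schwarz inequality, with $\frac\sigma4=\sqrt{\frac\sigma2}\sqrt{\frac\sigma8}$, give
\[
\|\bv^{r+1}\|^2\le\Big(\sqrt{1-\sigma}\,\|\bd\|_{\Pi-P}+\tfrac\sigma4\|\bd\|\Big)^2
\le\big(1-\tfrac\sigma2\big)\Big(\|\bd\|_{\Pi-P}^2+\tfrac\sigma8\|\bd\|^2\Big).
\]
Since $(1+\frac\sigma2)(1-\frac\sigma2)\le1$, this bound and~\eqref{square} yield
\[
E_{r+1}\le\|\bx+\bd\|_P^2+\|\bd\|_{\Pi-P}^2+\tfrac\sigma8\|\bd\|^2
=E_r-\|P\bx\|^2-\tfrac\sigma2\|\bv\|^2+\tfrac\sigma8\|\bd\|^2 ,
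\]
as claimed. \qed

\end{document}
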